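\documentclass{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SWR}{\mathrm{SWR}_{N,M}}
\newcommand{\PPE}{\mathrm{PPE}}
\newcommand{\OPI}{\mathrm{OPI}}
\newcommand{\both}{\mathrm{both}}
\newcommand{\gen}{\mathrm{general}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{How Much Welfare Does Player Equivariance Cost?}
\author{Claude}
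\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium approximator is player-permutation-equivariant (PPE) if relabeling a player's actions relabels her predicted strategy accordingly. For games with at most $N$ players and $M$ actions each, the results of Duan, Ma and Deng place the worst social welfare ratio of PPE approximators between $M^{-(N-1)}$ and $1/M$. We determine its order in each parameter. The ratio is at least $1/(4N^3M)$, so it is $\Theta(1/M)$ for every fixed number of players. It is also at least $2^{-O(\log^4M)}$, however many players there are. For $M=2$ and $M=3$ it equals $1/M$ for every $N$. In contrast, if every output must be an exact Nash equilibrium, the ratio is $1/2$ for $N=M=2$ and $0$ in all other cases.
\end{abstract}

\section{Introduction}

The names of the actions in a normal-form game carry no strategic information. A model that predicts a Nash equilibrium (NE) from the payoffs can reflect this in two ways. Under \emph{player-permutation-equivariance} (PPE), a player's predicted strategy follows a renaming of her own actions. Under \emph{opponent-permutation-invariance} (OPI), it ignores a renaming of anyone else's actions.

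\citet[Theorem 5.7]{duan} measured the welfare cost of these constraints. With at most $N$ players and $M$ actions each, OPI retains exactly a fraction $M^{-(N-1)}$ of the optimal welfare in the worst case, with or without PPE. For PPE alone, their theorem gives
\begin{equation}\label{eq:old}
M^{-(N-1)}\le \SWR(\Ff_\PPE,\Ff_\gen)\le M^{-1}.
\end{equation}
The two sides agree only for two players, and we know of no later improvement of either. In particular, \eqref{eq:old} does not say whether the cost of PPE grows exponentially with the number of players. We show that it stays bounded.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, is that for an absolute constant $\kappa$,
\[
\SWR(\Ff_\PPE,\Ff_\gen)\ \ge\ \max\Big\{\frac1{4N^3M},\ 2^{-\kappa\log^4M}\Big\}.
\]
The first bound lowers the exponent of $1/M$ from $N-1$ to the optimal value $1$. The second does not depend on $N$. For $M\le3$ we find the exact ratio, which is $1/M$. With binary actions, for instance, the guarantee rises from $2^{-(N-1)}$ to $1/2$. We do not determine the exact ratio when $N\ge3$ and $M\ge4$.

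Both bounds come from guarantees that hold game by game. There is a random PPE approximator that is welfare-optimal on each game with probability at least $1/(4N^3M)$. There is also a list of $2^{O(\log^4M)}$ PPE approximators such that on each game one of them is optimal.

We then turn to approximators that always output an exact NE. \citet{duan} showed that their ratio is $0$ when both symmetries are imposed and $M\ge3$. We compute the ratio for all $N$ and $M$, under either symmetry or both (Theorem~\ref{thm:oracle}).

\subsection{Further Related Work}

Models with PPE appear in \citet{hartford} and \citet{feng}, and equivariant architectures for many-player games in \citet{marris} and \citet{liu}. Imposing PPE and OPI together forces the output to respect all action symmetries of the game. Equilibria of this kind exist by \citet{nash}. Their complexity is studied by \citet{tewolde}, and the same constraint underlies zero-shot coordination \citep{hu}. PPE alone does not force the output to respect these symmetries, and our constructions exploit this.

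We view PPE as a number-on-the-forehead problem \citep{cfl} and borrow several standard tools. The first is the hat-guessing strategy of betting on a modular sum, which makes all players right at the same time; see \citet{vanuem}. We also use random binning in the style of \citet{slepian}, min-wise sampling \citep{broder}, and the polynomial color reduction associated with \citet{linial}. Descending through block systems is a standard method in canonical labeling \citep{babai}.

The bound $2^{-\kappa\log^4M}$ uses the theorem of \citet{cameron} and \citet{maroti} on primitive groups, which rests on the classification of finite simple groups. Our other results do not use it, and neither does the weaker $N$-independent bound $(M!)^{-2}$.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:hat} relates PPE to hat guessing. The welfare guarantees are in Section~\ref{sec:ben} and the negative results in Section~\ref{sec:lim}. Section~\ref{sec:con} lists open problems. Full proofs are in the appendix.

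\section{Preliminary}\label{sec:pre}

\subsection{Game Theory}

\paragraph{Normal-Form Game}
There are $n\ge2$ players. Player $i$ has actions $\Aa_i=[m_i]$ and a payoff $u_i:\Aa\to[0,1]$, where $\Aa=\prod_i\Aa_i$. Payoffs extend by expectation to product strategies $\sigma=(\sigma_i)_i$. Such a $\sigma$ is an NE if each $\sigma_i$ is a best response to $\sigma_{-i}$. We write
\[
\SW(\sigma,u)=\sum_iu_i(\sigma),\qquad \OPT(u)=\max_{a\in\Aa}\SW(a,u).
\]

\paragraph{Permutations}
Let $G_i=\Sym(\Aa_i)$ and $G=\prod_iG_i$. The group $G$ acts on joint actions coordinatewise. It acts on payoffs by $(\rho u)_j(a)=u_j(\rho^{-1}a)$ and on strategies by $(\rho\sigma)_i(a_i)=\sigma_i(\rho_i^{-1}a_i)$. If $\sigma$ is an NE of $u$, then $\rho\sigma$ is an NE of $\rho u$ with the same welfare.

For a group $H$, we write $H_y$ for the stabilizer of $y$. A map $c$ is \emph{equivariant} if $c(hy)=hc(y)$ for all $h$ and $y$, and \emph{invariant} if $c(hy)=c(y)$. A set of coordinates used as a subscript denotes a projection. Logarithms are to base $2$.

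\subsection{Equilibrium Approximator}

An \emph{NE approximator} is a map $f$ from payoffs to product strategies. It is an \emph{NE oracle} if $f(u)$ is an NE of $u$ for every $u$.

\begin{definition}[\citealp{duan}]
The approximator $f$ is \emph{PPE} if $f(\rho_iu)_i=\rho_if(u)_i$ for all $u$, $i$ and $\rho_i\in G_i$. It is \emph{OPI} if $f(\rho_iu)_j=f(u)_j$ for all $u$, $i\ne j$ and $\rho_i\in G_i$.
\end{definition}

Let $\Ff_\gen$ be the class of all approximators, and let $\Ff_\PPE$, $\Ff_\OPI$ and $\Ff_\both$ be the subclasses with the named properties. A tilde restricts a class to oracles. Note that $f\in\Ff_\both$ exactly when $f$ is $G$-equivariant.

\begin{definition}[Worst social welfare ratio, \citealp{duan}]
For $N,M\ge2$, let
\[
\SWR(\Ff_1,\Ff_2)=\inf_{\Dd}\frac{\sup_{f\in\Ff_1}\EE_{u\sim\Dd}\,\SW(f(u),u)}{\sup_{f\in\Ff_2}\EE_{u\sim\Dd}\,\SW(f(u),u)}.
\]
Here $\Dd$ ranges over the distributions on games with $n\le N$ and all $m_i\le M$ for which the denominator is positive.
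\end{definition}

For $\Ff_2=\Ff_\gen$ the denominator is $\EE\,\OPT(u)$. The symmetry constraints never relate different action spaces, so our constructions treat one action space at a time.

\section{Equivariant Approximators and Hat Guessing}\label{sec:hat}

Under PPE, player $i$ cannot use the labels of her own actions, but she can use those of everyone else. Her labels are thus like a hat that only the others see.

\begin{example}\label{ex:pairs}
Take $2k$ players with actions in $\mathbb Z_2$. For $s\in\mathbb Z_2^k$, all players receive $1$ if $a_{2t-1}+a_{2t}=s_t$ for every $t$, and $0$ otherwise. Swapping the actions of either member of pair $t$ flips $s_t$. An OPI approximator is therefore constant on this family, and it earns $2^{-k}$ per player for uniform $s$. The rule $a_{2t-1}=s_t$, $a_{2t}=\sum_ls_l$ is PPE. It wins whenever $\sum_ls_l=0$, so it earns $1/2$.
\end{example}

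Our task is to correlate the players' successes in this way for games with arbitrary symmetry groups.

\subsection{Targets and Boxes}

Let $C(u)=\{a\in\Aa:\SW(a,u)=\OPT(u)\}$. This set is nonempty, and $C(\rho u)=\rho C(u)$. We say that $f$ \emph{hits} $u$ if $f(u)$ is supported in $C(u)$. A \emph{box} is a nonempty product set $B=\prod_iB_i$. The support of a product strategy is a box.

\begin{lemma}\label{lem:hit}
Suppose that for each action space with $n\le N$ and all $m_i\le M$, a finitely supported random PPE approximator hits each game with probability at least $\gamma$. Then $\SWR(\Ff_\PPE,\Ff_\gen)\ge\gamma$.
\end{lemma}

The approximators we construct for this lemma depend on $u$ only through $C(u)$, so they are measurable.

\subsection{Schemes and Public Maps}

An \emph{instance of degree at most $M$} is a pair $(H,C)$ of the following kind. The finite group $H$ acts on each of finitely many sets $\Aa_i$ of size at most $M$, and $C\subseteq\prod_i\Aa_i$ is nonempty and $H$-invariant. Any number of coordinates is allowed, including zero. Let $X_i$ be the set of linear orders of $\Aa_i$, with its natural $H$-action, and let $X=\prod_iX_i$. Write $x\sim_ix'$ if $x$ and $x'$ agree outside coordinate $i$.

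\begin{definition}[Scheme]
A \emph{$q$-scheme} for $(H,C)$ consists of an invariant map $\alpha:X\to[q]$ and an equivariant map $B$ from $X$ to the boxes contained in $C$, such that
\[
x\sim_ix'\ \text{ and }\ \alpha(x)=\alpha(x')\quad\Longrightarrow\quad B_i(x)=B_i(x').
\]
Let $s(M)$ be the least $q$ such that every instance of degree at most $M$ has a $q$-scheme.
\end{definition}

In words, a player who is given the hint $\alpha(x)$ can find her side of the box without seeing her own order.

\begin{definition}[Public map]
A map $c$ on $X$ is \emph{$q$-public} if there is a map $\beta:X\to[q]$, not necessarily invariant, such that
\[
x\sim_ix'\ \text{ and }\ \beta(x)=\beta(x')\quad\Longrightarrow\quad c(x)=c(x').
\]
We call $\beta$ a \emph{witness}. Let $p(M)$ be the least $q$ such that every instance of degree at most $M$ has an equivariant $q$-public map $X\to C$.
\end{definition}

Clearly $s(1)=p(1)=1$. We will show that $s(M)$ and $p(M)$ are always finite, although the number of coordinates is unrestricted.

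\begin{lemma}\label{lem:list}
For each action space with all $m_i\le M$, there are $s(M)$ PPE approximators such that every game is hit by at least one of them.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:hat}.

\section{Theoretical Analysis of Benefits}\label{sec:ben}

The following theorem shows how much welfare is recovered by keeping PPE and dropping OPI.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $\kappa$ such that for all $N,M\ge2$,
\[
\max\Big\{\frac1{4N^3M},\ 2^{-\kappa\log^4M}\Big\}\ \le\ \SWR(\Ff_\PPE,\Ff_\gen)\ \le\ \frac1M .
\]
If $M\in\{2,3\}$, the ratio equals $1/M$ for every $N$.
\end{theorem}

The upper bound is due to \citet{duan} and is recalled as Theorem~\ref{thm:upper}. The lower bounds follow by applying Lemma~\ref{lem:hit} to the random approximator of Theorem~\ref{thm:random} and to a uniformly random member of the list in Theorem~\ref{thm:list}.

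\subsection{Dependence on the Number of Actions}

If the players aim at a single optimal joint action, they may have to agree on details that do not affect welfare. We let them aim at an optimal box that is as symmetric as possible. The orbit of such a box obeys, on every set of coordinates, an inequality that has the form of the Singleton bound for codes of distance two.

\begin{lemma}\label{lem:box}
Let $(H,C)$ be an instance of degree at most $M$. Among the boxes contained in $C$, take one whose stabilizer has maximum order, and let $\Omega$ be its $H$-orbit. For every $B\in\Omega$ and every nonempty set $T$ of coordinates,
\[
\big|\{B'\in\Omega:\ B'_j=B_j\text{ for all }j\notin T\}\big|\le M^{|T|-1}.
\]
\end{lemma}

\begin{theorem}\label{thm:random}
For each action space with $n$ players and all $m_i\le M$, there is a finitely supported random PPE approximator that hits each game with probability at least $1/(4n^3M)$.
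\end{theorem}

The side $B_i$ may take many more than $M$ values as $B$ runs over $\Omega$. Lemma~\ref{lem:box} nevertheless lets us hash each side to $2n^2M$ values so that a typical box can be recognized from any $n-1$ of its hashes. The players then agree on a box by min-wise sampling. See Appendices~\ref{app:box} and~\ref{app:random}.

\subsection{Independence of the Number of Players}

The factor $n^3$ arises because every player above has to identify the whole box. In a scheme she needs only her own side. The next lemma reduces schemes to public maps.

\begin{lemma}\label{lem:rec}
For $M\ge2$, we have $s(M)\le p(M)\,s(\lfloor M/2\rfloor)$.
\end{lemma}

The proof removes a maximal set of players whose labels are not needed to break the symmetries. These players will adapt to what the others do. By maximality, each remaining player then has enough freedom to halve her effective number of actions. See Appendix~\ref{app:rec}.

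\begin{lemma}\label{lem:public}
We have $p(M)\le M!$, $p(3)\le3$, and $p(M)\le2^{O(\log^3M)}$.
\end{lemma}

The proof is in Appendix~\ref{app:public}. Iterating Lemma~\ref{lem:rec} gives
\[
s(M)\le\prod_{0\le t\le\log M}p(\lfloor M/2^t\rfloor).
\]
Hence $s(2)\le2$, $s(3)\le3$ and $s(M)\le2^{O(\log^4M)}$. Since $\sum_{t\ge1}\lfloor M/2^t\rfloor\le M$, we also get $s(M)\le(M!)^2$. Lemma~\ref{lem:list} now yields the following.

\begin{theorem}\label{thm:list}
For any number of players with at most $M$ actions each, there is a list of at most $\min\{(M!)^2,2^{\kappa\log^4M}\}$ PPE approximators such that every game is hit by one of them. For $M\le3$, a list of length $M$ suffices.
\end{theorem}

\paragraph{Equilibrium Selection}
In a common-payoff game, a hit is an exact NE of maximum welfare. More generally, Theorems~\ref{thm:random} and~\ref{thm:list} use only that $C(u)$ is nonempty and that $C(\rho u)=\rho C(u)$. On games that have a pure NE, we may therefore take $C(u)$ to be the set of pure NEs of highest welfare. A product strategy supported on these is again an NE, because each action in its support is a best response to each joint action in the opponents' support.

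\section{Theoretical Analysis of Limitations}\label{sec:lim}

\subsection{Approximators}

The dependence on $M$ in Theorem~\ref{thm:random}, and the list length $M$ in Theorem~\ref{thm:list}, are optimal by the following known bound. Appendix~\ref{app:upper} gives a short version of its proof.

\begin{theorem}[\citealp{duan}]\label{thm:upper}
For all $N,M\ge2$, we have $\SWR(\Ff_\PPE,\Ff_\gen)\le1/M$.
\end{theorem}

\subsection{Exact Oracles}

The rule in Example~\ref{ex:pairs} succeeds on half of the games by accepting miscoordination on the rest. The next theorem shows that a general welfare guarantee requires some outputs that are not equilibria.

\begin{theorem}\label{thm:oracle}
For each $\widetilde\Ff\in\{\widetilde\Ff_\PPE,\widetilde\Ff_\OPI,\widetilde\Ff_\both\}$ and all $N,M\ge2$,
\[
\SWR(\widetilde\Ff,\widetilde\Ff_\gen)=
\begin{cases}1/2&\text{if }N=M=2,\\ 0&\text{otherwise.}\end{cases}
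\]
\end{theorem}

The case $\widetilde\Ff_\both$ with $M\ge3$ is due to \citet{duan}. We show that their $3\times3$ game defeats each symmetry separately, and we add a three-player game with binary actions. See Appendix~\ref{app:oracle}.

\section{Conclusion and Future Work}\label{sec:con}

PPE and OPI cost the same welfare for two players, but they behave very differently for many. The loss under OPI is $M^{N-1}$. The loss under PPE is linear in $M$ for fixed $N$ and bounded in $N$ for fixed $M$.

It remains open whether the PPE ratio is exactly $1/M$ for all $N$ and $M$, or even at least $M^{-O(1)}$ uniformly in $N$. Also, the ratio compares full function classes, and our constructions are discontinuous in the payoffs. It would be useful to know how much of the guarantee a trainable architecture can achieve.

\appendix

\section{Omitted Proofs in Section~\ref{sec:hat}}\label{app:hat}

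\subsection{Useful Lemmas}

\begin{lemma}[Equivariant choice]\label{lem:choice}
Let $H$ act on $Y$ and $Z$, and let the sets $\Phi(y)\subseteq Z$ satisfy $\Phi(hy)=h\Phi(y)$. Suppose that for each $y$, the group $H_y$ fixes some element of $\Phi(y)$. Then there is an equivariant map $c$ with $c(y)\in\Phi(y)$ for all $y$.
\end{lemma}

\begin{proof}
For one $y$ in each orbit, pick $z\in\Phi(y)$ fixed by $H_y$ and set $c(hy)=hz$.
\end{proof}

\begin{lemma}[Rules for public maps]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] A map with at most $q$ values is $q$-public. Any function of a $q$-public map is $q$-public.
\item[(b)] Partition the coordinates into classes $S$. If each $c_S$ is $q$-public on $X_S$, then $x\mapsto(c_S(x_S))_S$ is $q$-public.
\item[(c)] Let $y$ be an $H$-equivariant $q$-public map on $X$. Suppose that for each value $v$ of $y$, there is an $H_v$-equivariant $q'$-public map $c_v:X\to C$. Then there is an $H$-equivariant $qq'$-public map $X\to C$.
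\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), add the witnesses modulo $q$. A change in one coordinate affects only one summand, so equal sums force that summand to be unchanged.

For (c), keep $c_v$ for one $v$ in each orbit and redefine $c_{hv}(x)=hc_v(h^{-1}x)$. This is well defined by $H_v$-equivariance. Each of these maps is $q'$-public, because $H$ preserves the relations $\sim_i$. Let $\beta_v$ be a witness for $c_v$ and $\beta$ a witness for $y$. Then $x\mapsto c_{y(x)}(x)$ is equivariant and has the witness $x\mapsto(\beta(x),\beta_{y(x)}(x))$.
\end{proof}

Call an instance \emph{reduced} if $C$ is one orbit, $H$ is transitive on each $\Aa_i$, and $H\le\prod_i\Sym(\Aa_i)$. To bound $s(M)$ or $p(M)$ it suffices to treat reduced instances. Indeed, we can replace $C$ by one of its orbits, each $\Aa_i$ by the projection of that orbit, and $H$ by the group it induces. Schemes and public maps then pull back along the restriction of orders, which is coordinatewise and equivariant.

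Similarly, an order of $\Aa_i$ induces an order of any family of disjoint nonempty subsets of $\Aa_i$, by comparing their first elements. This operation also commutes with permutations.

\subsection{Proof of Lemma~\ref{lem:hit}}

\begin{proof}
Payoffs are nonnegative, so $\EE_f\,\SW(f(u),u)\ge\gamma\,\OPT(u)$ for each $u$. Average over $u\sim\Dd$ and exchange the expectations. Some realization $f$ then satisfies $\EE_u\,\SW(f(u),u)\ge\gamma\,\EE_u\,\OPT(u)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}

\begin{proof}
Fix one set $C_0$ in each $G$-orbit of nonempty subsets of $\Aa$. Let $H$ be its stabilizer in $G$, and let $(\alpha,B)$ be an $s(M)$-scheme for $(H,C_0)$. For $\rho\in G$, define $x^\rho\in X$ by letting $a$ precede $a'$ in $x^\rho_i$ when $\rho_i(a)<\rho_i(a')$. Then $hx^\rho=x^{\rho h^{-1}}$ for $h\in H$. Consequently
\[
\hat\alpha(\rho C_0)=\alpha(x^\rho),\qquad \hat B(\rho C_0)=\rho B(x^\rho)
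\]
depend only on the set $\rho C_0$. They are thus defined on all nonempty $C\subseteq\Aa$, and $\hat B(C)\subseteq C$. For $\tau\in G_i$ we have $x^{\tau\rho}\sim_ix^\rho$, so
\begin{equation}\label{eq:consistent}
\hat\alpha(\tau C)=\hat\alpha(C)\quad\Longrightarrow\quad \hat B_i(\tau C)=\tau\hat B_i(C).
\end{equation}

For $k\in[s(M)]$, define $f^k$ as follows. If some $\tau\in G_i$ has $\hat\alpha(\tau C(u))=k$, let $f^k(u)_i$ be uniform on $\tau^{-1}\hat B_i(\tau C(u))$. By \eqref{eq:consistent}, this set does not depend on the choice of $\tau$. If there is no such $\tau$, let $f^k(u)_i$ be uniform on $\Aa_i$.

A permutation $\tau$ qualifies for $u$ exactly when $\tau\rho_i^{-1}$ qualifies for $\rho_iu$. Hence $f^k(\rho_iu)_i=\rho_if^k(u)_i$, so $f^k$ is PPE. For $k=\hat\alpha(C(u))$ every player may take $\tau=1$, and $f^k(u)$ has support $\hat B(C(u))\subseteq C(u)$.
\end{proof}

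\section{Omitted Proofs in Section~\ref{sec:ben}}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

\begin{proof}
Every $B\in\Omega$ has a stabilizer of maximum order. Let $L=\{h\in H:hB_j=B_j\text{ for all }j\notin T\}$. The boxes to be counted form the $L$-orbit of $B$, so there are $|L|/|H_B|$ of them.

Pick $a\in B$ and $i\in T$. Let $L'$ be the subgroup of $L$ that fixes $a_j$ for all $j\in T\setminus\{i\}$. Then $|L|/|L'|\le M^{|T|-1}$. Define a box $B^*$ by
\[
B^*_j=B_j\quad(j\notin T),\qquad B^*_j=\{a_j\}\quad(j\in T\setminus\{i\}),\qquad B^*_i=L'a_i .
\]
It is the union of the $L'$-translates of $\{a_T\}\times\prod_{j\notin T}B_j\subseteq C$. So $B^*\subseteq C$, and $L'$ stabilizes $B^*$. Maximality gives $|H_B|\ge|L'|$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
For one set $C$ in each $G$-orbit of nonempty subsets of $\Aa$, let $\Omega(C)$ be given by Lemma~\ref{lem:box}, with $H$ the stabilizer of $C$ in $G$. Extend this by $\Omega(\rho C)=\rho\Omega(C)$, which is well defined because $\Omega(C)$ is $H$-invariant. All these families satisfy the inequality of the lemma.

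\emph{Step 1: the approximator.}
Put $q=2n^2M$. Choose independent uniform values $z_j(D)\in[q]$ for all players $j$ and all subsets $D\subseteq\Aa_j$. Independently, choose a uniformly random linear order of $[q]^n$. For a box $B$, let
\[
z(B)=(z_j(B_j))_{j\in[n]},\qquad \ell_i(B)=\{w\in[q]^n:w_j=z_j(B_j)\text{ for all }j\ne i\}.
\]
Given $u$, write $\Omega=\Omega(C(u))$. Let $w^i$ be the first point of $\bigcup_{B\in\Omega}\ell_i(B)$. Let $f(u)_i$ be uniform on the union of the sides $B_i$ over all $B\in\Omega$ with $w^i\in\ell_i(B)$.

Replacing $u$ by $\rho_iu$ replaces each $B$ by $\rho_iB$, and $\ell_i(\rho_iB)=\ell_i(B)$. So $w^i$ is unchanged and $f(u)_i$ is permuted by $\rho_i$. Thus every realization of $f$ is PPE.

\emph{Step 2: isolated boxes.}
Fix $u$. Call $B\in\Omega$ \emph{isolated} if $z(B)\notin\ell_i(B')$ for all $i$ and all $B'\in\Omega\setminus\{B\}$. Suppose that $B'\ne B$ differs from $B$ exactly on the coordinates in $T$. Lemma~\ref{lem:box} gives $|T|\ge2$, and it allows at most $M^{|T|-1}$ such boxes for each $T$.

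For $z(B)$ to lie in some $\ell_i(B')$, the hashes of $B$ and $B'$ must agree in at least $|T|-1$ coordinates of $T$. This has probability at most $|T|q^{1-|T|}$. With $\theta=(n-1)M/q=(n-1)/(2n^2)$, we obtain
\[
\Pr[B\text{ is not isolated}]\le\sum_{t=2}^n\binom nt t\Big(\frac Mq\Big)^{t-1}
=n\Big(\Big(1+\frac Mq\Big)^{n-1}-1\Big)\le\frac{n\theta}{1-\theta}=\frac{n(n-1)}{2n^2-n+1}\le\frac12 .
\]

\emph{Step 3: agreement.}
Condition on the hashes. The set $U=\bigcup_i\bigcup_{B\in\Omega}\ell_i(B)$ has at most $nq|\Omega|$ points, and its first point is uniform in $U$. Suppose that this point is $z(B)$ for an isolated $B$. Then $w^i=z(B)$ for every $i$, and isolation shows that $f(u)_i$ is uniform on $B_i$. So $f$ hits $u$. Distinct isolated boxes have distinct hashes, and therefore
\[
\Pr[f\text{ hits }u]\ge\frac{\EE\,|\{B\in\Omega:B\text{ is isolated}\}|}{nq|\Omega|}\ge\frac1{2nq}=\frac1{4n^3M}.\qedhere
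\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

\begin{proof}
Let $(H,C)$ be reduced and of degree at most $M$. For a set $S$ of coordinates, let $H[S]$ be the normal subgroup of elements that act trivially on every $\Aa_k$ with $k\notin S$. Since $H[\emptyset]=1$, there is an inclusion-maximal set $I$ with $H[I]=1$. Let $J$ be its complement. A permutation that fixes a linear order is trivial, so $H$ acts freely on $X_J$.

For $j\in J$, put $K_j=H[I\cup\{j\}]$. This normal subgroup is nontrivial by maximality, and it acts faithfully on $\Aa_j$ because $H[I]=1$. Since $H$ is transitive on $\Aa_j$, all $K_j$-orbits on $\Aa_j$ have the same size, which is at least $2$. Among the coordinates in $J$, the group $K_j$ moves only $j$.

\emph{Step 1: an instance of half the degree.}
For $r\in C_I$, let $F_r=\{a\in C:a_I=r\}$. This is one $H_r$-orbit. For $a\in F_r$ and $j\in J$, put
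\[
D_j(a)=(K_j\cap H_r)\,a_j,\qquad \Oo_j(r)=\{D_j(a):a\in F_r\}.
\]
Normality gives $D_j(ha)=hD_j(a)$ for all $h\in H$. Applying elements of the groups $K_j\cap H_r$ to $a$, one $j$ at a time, shows that
\begin{equation}\label{eq:basebox}
\{r\}\times\prod_{j\in J}D_j(a)\subseteq C .
\end{equation}
Call two members of $\Oo_j(r)$ equivalent if some element of $K_j$ maps one to the other. Let $\Aa_j^r$ be the set of equivalence classes $[D]$.

We claim that $|\Aa_j^r|\le\lfloor M/2\rfloor$. The members of $\Oo_j(r)$ are orbits of one group, so they are disjoint. They have equal size because $H_r$ permutes them transitively. If this size is at least $2$, there are at most $M/2$ members. If it is $1$, inequivalent members lie in different $K_j$-orbits, and there are at most $M/2$ of those. This proves the claim.

Let $C^r=\{([D_j(a)])_{j\in J}:a\in F_r\}$. Then $(H_r,C^r)$ is an instance of degree at most $\lfloor M/2\rfloor$, and each $h\in H$ carries $\Aa_j^r$ to $\Aa_j^{hr}$ and $C^r$ to $C^{hr}$. Different classes have disjoint unions, so $x_j$ induces an order of $\Aa_j^r$.

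\emph{Step 2: solving the smaller instance.}
Fix $r_0\in C_I$ and an $s(\lfloor M/2\rfloor)$-scheme $(\alpha^0,W^0)$ for $(H_{r_0},C^{r_0})$. Through the induced orders, regard both maps as functions of $x_J$. Since $H$ is transitive on $C_I$, we can set
\[
\alpha'(hr_0,x_J)=\alpha^0(h^{-1}x_J),\qquad W(hr_0,x_J)=hW^0(h^{-1}x_J).
\]
These are well defined on $C_I\times X_J$. The map $\alpha'$ is invariant, the map $W$ is equivariant, and $W(r,x_J)$ is a box in $C^r$. Moreover,
\begin{equation}\label{eq:small}
x_J\sim_jx_J'\ \text{ and }\ \alpha'(r,x_J)=\alpha'(r,x_J')\quad\Longrightarrow\quad W_j(r,x_J)=W_j(r,x_J').
\end{equation}

\emph{Step 3: the sides of the players in $J$.}
Consider triples $(r,x_{J\setminus\{j\}},V)$ with $\emptyset\ne V\subseteq\Aa_j^r$. The stabilizer of such a triple lies in $K_j\cap H_r$, which fixes every member of $\Oo_j(r)$ as a set. By Lemma~\ref{lem:choice}, there is an equivariant map $\delta_j$ that assigns to each triple a member of $\Oo_j(r)$ whose class lies in $V$. Define
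\[
D^*_j(r,x_J)=\delta_j\big(r,\ x_{J\setminus\{j\}},\ W_j(r,x_J)\big).
\]

\emph{Step 4: the actions of the players in $I$.}
Fix $(r,x_J)$. The tuple $([D_j^*])_{j\in J}$ lies in $W(r,x_J)\subseteq C^r$. So there are $a\in F_r$ and $k_j\in K_j$ with $D_j^*=k_jD_j(a)$ for all $j\in J$. Apply the product of the $k_j$ to \eqref{eq:basebox}. This shows that some $b\in C_I$ satisfies
\[
\{b\}\times\prod_{j\in J}D_j^*(r,x_J)\subseteq C .
\]
As $H$ acts freely on $X_J$, Lemma~\ref{lem:choice} lets us choose $b=b(r,x_J)$ equivariantly.

\emph{Step 5: the scheme.}
Take an equivariant $p(M)$-public map $c:X_I\to C_I$, with witness $\beta$. By freeness there is also a map $\varphi:X_J\to H$ with $\varphi(hx_J)=h\varphi(x_J)$. Given $x$, put $r=c(x_I)$ and define
\[
B(x)=\{b(r,x_J)\}\times\prod_{j\in J}D_j^*(r,x_J),\qquad
\alpha(x)=\Big(\alpha'(r,x_J),\ \beta\big(\varphi(x_J)^{-1}x_I\big)\Big).
\]
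Then $B$ is equivariant and $B(x)\subseteq C$. The map $\alpha$ is invariant and has at most $p(M)s(\lfloor M/2\rfloor)$ values. Now suppose that $\alpha(x)=\alpha(x')$.

If $x\sim_ix'$ with $i\in I$, then $x_J=x_J'$. Put $h=\varphi(x_J)$. The second component of $\alpha$ gives $c(h^{-1}x_I)=c(h^{-1}x_I')$. By equivariance $c(x_I)=c(x_I')$, and so $B(x)=B(x')$.

If $x\sim_jx'$ with $j\in J$, then $r$ and $x_{J\setminus\{j\}}$ are the same for $x$ and $x'$. By \eqref{eq:small}, so is $W_j$. All three arguments of $\delta_j$ therefore agree, and $B_j(x)=B_j(x')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:public}}\label{app:public}

Throughout, $(H,C)$ is a reduced instance of degree at most $M$.

\begin{proof}[Proof that $p(M)\le M!$]
The group $H$ acts freely on $X$, so an equivariant map $X\to C$ exists by Lemma~\ref{lem:choice}. Since $|X_i|\le M!$, every map on $X$ is $M!$-public by Lemma~\ref{lem:rules}(a,b).
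\end{proof}

\begin{proof}[Proof that $p(3)\le3$]
The group $V=H\cap\prod_i\Alt(\Aa_i)$ is a linear code over $\mathbb F_3$ on the coordinates with $|\Aa_i|=3$. Choose a set $S$ of these coordinates such that $V$ projects bijectively onto $\prod_{i\in S}\Alt(\Aa_i)$. Then $V$ acts regularly on $\prod_{i\in S}\Aa_i$.

For $i\in S$, let $y_i$ be the first element of $x_i$. For $i\notin S$, let $y_i$ be the $\Alt(\Aa_i)$-orbit of $x_i$, which has at most two possible values. The map $x\mapsto y$ is equivariant, and it is $3$-public by Lemma~\ref{lem:rules}(a,b).

Let $h\in H_y$. Then $h^2$ lies in $V$ and fixes $y_S$, so $h^2=1$. For $i\notin S$, the permutation $h_i$ lies in $\Alt(\Aa_i)$, a group of odd order, so $h_i=1$. Thus $H_y$ fixes every element of $\{a\in C:a_S=y_S\}$. This set is nonempty because $V$ is transitive on $\prod_{i\in S}\Aa_i$. Lemma~\ref{lem:choice} gives an equivariant function of $y$ with values in $C$, as required.
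\end{proof}

The general bound needs one published theorem and two further lemmas.

\begin{theorem}[{\citealp[Theorem 1.1]{maroti}}]\label{thm:maroti}
A primitive permutation group $P$ of degree $d\ge2$ satisfies one of the following.
\begin{enumerate}
\item[(i)] $\Alt(m)^r\le P\le\Sym(m)\wr\Sym(r)$, acting in the product action on $r$-tuples of $k$-subsets of $[m]$, with $d=\binom mk^r$.
\item[(ii)] $P$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$ in its $4$-transitive action.
\item[(iii)] $|P|<d^{1+\lfloor\log d\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:primitive}
A primitive group $P$ of degree $d\ge2$ has a normal subgroup $R$ of index $2^{O(\log^2d)}$ that is either trivial or a perfect minimal normal subgroup.
\end{lemma}

\begin{proof}
In cases (ii) and (iii) of Theorem~\ref{thm:maroti}, take $R=1$. In case (i) we have $r\le\log d$. If $m\le4$, then $|P|\le24^rr!$, and we again take $R=1$.

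If $m\ge5$, take $R=\Alt(m)^r$. It is perfect and normal, with index at most $2^rr!$. Every normal subgroup of $R$ is a product of some of its simple factors, and a proper subproduct is intransitive. Nontrivial normal subgroups of a primitive group are transitive, so $R$ is minimal normal in $P$.
\end{proof}

\begin{lemma}\label{lem:smallgroup}
Let $(L,E)$ be an instance of degree at most $M$, where $M\ge2$, $E$ is one orbit and $|L|\le M!$. Then there is an equivariant $4M^8$-public map $X\to E$.
\end{lemma}

\begin{proof}
Fix $a\in E$. Starting from $S=\emptyset$, add a coordinate to $S$ whenever this shrinks the stabilizer of $a_S$. The process stops with $|S|\le\log M!\le M^2$, and then $a_S$ has the same stabilizer as $a$. By transitivity, the projection of $E$ to $S$ is injective.

Let $c(x)$ be the element of $E$ whose projection to $S$ is lexicographically first, where the coordinates are read in a fixed sequence and coordinate $i$ is compared by $x_i$. The map $c$ is equivariant.

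Call $c(x')$ a \emph{rival} of $x$ if $x'\sim_ix$ for some $i$ and $c(x')\ne c(x)$. Only $i\in S$ can produce rivals. Two elements of $E$ with the same $i$th coordinate are compared without using the $i$th order. So $c(x')$ is determined by $x_{-i}$ together with $c(x')_i$. Hence $x$ has at most $M|S|\le M^3$ rivals.

Take a field $\mathbb F$ whose order is the power of two in $(M^4,2M^4]$. Since $|E|\le M!\le|\mathbb F|^M$, we can assign distinct polynomials $g_e\in\mathbb F[t]$ of degree less than $M$ to the elements $e\in E$. The polynomial $g_{c(x)}$ agrees with that of some rival at no more than $M^3(M-1)$ points. Choose a point $t(x)$ outside these, and put
\[
\beta(x)=\big(t(x),\ g_{c(x)}(t(x))\big).
\]
If $x\sim_ix'$ and $\beta(x)=\beta(x')$, then $g_{c(x')}$ agrees with $g_{c(x)}$ at $t(x)$. So $c(x')$ is not a rival of $x$, which means $c(x')=c(x)$. Finally, $\beta$ has at most $4M^8$ values.
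\end{proof}

\begin{proof}[Proof that $p(M)\le2^{O(\log^3M)}$]
We discard the coordinates with $|\Aa_i|=1$. Let $P_i$ be the group that $H$ induces on $\Aa_i$. In Steps 1 and 2 we assume that every $P_i$ is primitive, and we construct an equivariant $2^{O(\log^2M)}$-public map $X\to C$.

\emph{Step 1: small quotients.}
Take $R_i\trianglelefteq P_i$ from Lemma~\ref{lem:primitive}. Since $P_i$ acts freely on $X_i$, there is an equivariant map $X_i\to P_i/R_i$. The tuple of these maps is $2^{O(\log^2M)}$-public by Lemma~\ref{lem:rules}(a,b). Each of its values has stabilizer
\[
K=\{h\in H:h_i\in R_i\text{ for all }i\}\trianglelefteq H.
\]
By Lemma~\ref{lem:rules}(c), it suffices to find a $K$-equivariant $4M^8$-public map into one $K$-orbit $E\subseteq C$.

\emph{Step 2: splitting $K$.}
The image of $K$ in $P_i$ is normal and lies in $R_i$, so it is $1$ or $R_i$. Coordinates where it is trivial are constant on $E$, and we ignore them. For the others, let $U_i$ be the kernel of $K\to R_i$. It is normal in $H$ and proper in $K$.

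We claim that $U_k$ maps onto $R_i$ whenever $U_k\ne U_i$. Otherwise its image is trivial by the minimality of $R_i$, so $U_k\subsetneq U_i$. Then $U_i$ has a nontrivial image in $R_k$, and hence maps onto $R_k$. This gives $K=U_iU_k=U_i$, a contradiction.

Since $R_i$ is perfect, an iterated commutator of all the kernels different from $U_i$ also maps onto $R_i$. (If there are no such kernels, use $K$ itself.) This subgroup lies in each of those kernels. It follows that $K\to\prod_UK/U$ is surjective, where $U$ runs over the distinct kernels.

Group the coordinates into classes $S$ according to their kernel. By surjectivity, $E=\prod_SE_S$. Each $E_S$ is an orbit of the corresponding group $K/U$, whose order is at most $M!$. Lemma~\ref{lem:smallgroup} and Lemma~\ref{lem:rules}(b) now give the required $4M^8$-public map.

\emph{Step 3: general transitive actions.}
For each $i$, choose an $H$-invariant partition $\bar\Aa_i$ of $\Aa_i$ that is coarsest among those with at least two blocks. Then $H$ acts primitively on $\bar\Aa_i$, and each block has at most $\lfloor M/2\rfloor$ elements. Let $\bar C$ be the image of $C$ in $\prod_i\bar\Aa_i$. Steps 1 and 2, applied to the induced orders of the blocks, give an equivariant $2^{O(\log^2M)}$-public map $X\to\bar C$.

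For $v=(v_i)_i\in\bar C$, the pair $(H_v,\ C\cap\prod_iv_i)$ is an instance of degree at most $\lfloor M/2\rfloor$. Restricting orders to the blocks $v_i$ therefore gives an $H_v$-equivariant $p(\lfloor M/2\rfloor)$-public map $X\to C$. By Lemma~\ref{lem:rules}(c),
\[
p(M)\le2^{O(\log^2M)}\,p(\lfloor M/2\rfloor).
\]
Iterating at most $\log M$ times proves the bound.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lim}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Take two players with actions in $\mathbb Z_M$. For $s\in\mathbb Z_M$, let $u^s$ pay both players $1$ if $a_1-a_2=s$ and $0$ otherwise. This game arises from $u^0$ by shifting player 1's actions by $s$, and also by shifting player 2's actions by $-s$.

Let $f$ be PPE and draw $(b_1,b_2)$ from $f(u^0)$. Then $f(u^s)$ is the law of $(b_1+s,b_2-s)$. This joint action wins in $u^s$ exactly when $s=b_2-b_1$. For uniform $s$ the expected welfare is $2/M$, while the optimum is $2$.
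\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Every finite game has an NE fixed by all its symmetries \citep{nash}. By Lemma~\ref{lem:choice}, the three oracle classes are therefore nonempty. The selections here and in Step 5 can be taken semialgebraic, and hence measurable.

\emph{Step 1: a constraint on oracles.}
Let $\tau_i$ swap actions $1$ and $2$ of player $i$, and suppose that $\tau_1u=\tau_2u=:u'$. Let $f$ be an oracle that is PPE or OPI, and put $\sigma=f(u)$. We claim that
\begin{equation}\label{eq:twin}
u\text{ has an NE whose first two components are }(\sigma_1,\tau_2\sigma_2).
\end{equation}
Under PPE, the NE $f(u')$ of $u'$ begins with $(\tau_1\sigma_1,\tau_2\sigma_2)$, and we apply $\tau_1$ to it. Under OPI, it begins with $(\sigma_1,\sigma_2)$, and we apply $\tau_2$. This proves \eqref{eq:twin}.

\emph{Step 2: the upper bound $1/2$.}
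Consider the $2\times2$ game with common payoff $\mathbf 1[a_1=a_2]$. Its NEs are the two matching joint actions and the uniform profile. By \eqref{eq:twin}, $\sigma$ must be uniform. Its welfare is $1$, while the best NE has welfare $2$.

\emph{Step 3: $N\ge3$.}
Take three players with two actions each, and let $0<\varepsilon<1/2$. With $e=\mathbf 1[a_1=a_2]$, the payoffs are
\[
(e,\ e,\ \tfrac32\varepsilon e)\ \text{ if }a_3=1,\qquad(\varepsilon e,\ \varepsilon e,\ \varepsilon)\ \text{ if }a_3=2 .
\]
Whatever player 3 does, players 1 and 2 face a positive multiple of the game in Step 2. So \eqref{eq:twin} again forces $\sigma_1$ and $\sigma_2$ to be uniform. Player 3 then gets $3\varepsilon/4$ from action $1$ and $\varepsilon$ from action $2$. She plays $2$, and the welfare is $2\varepsilon$. But $(1,1,1)$ is an NE with welfare above $2$. Letting $\varepsilon\to0$ gives ratio $0$.

\emph{Step 4: $M\ge3$.}
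Use the game of \citet{duan}, in which $0<\varepsilon<1/2$, $u_2=u_1^{\mathsf T}$ and
\[
u_1=\begin{pmatrix}1&0&0\\0&1&0\\\frac12+\varepsilon&\frac12+\varepsilon&\varepsilon\end{pmatrix}.
\]
By \eqref{eq:twin}, $\sigma_1$ is a best response to both $\sigma_2$ and $\tau_2\sigma_2$. So it is a best response to their average, which has the form $(t/2,t/2,1-t)$. Against this average, actions $1$ and $2$ earn $t/2$ and action $3$ earns $t/2+\varepsilon$. Hence player 1 plays $3$, and player 2's unique best response is $3$. The welfare is $2\varepsilon$, while $(1,1)$ is an NE with welfare $2$. The ratio is again $0$.

\emph{Step 5: the lower bound for $N=M=2$.}
We construct an oracle in $\widetilde\Ff_\both$. By Lemma~\ref{lem:choice}, it suffices to find for each $u$ an NE that is fixed by $G_u$ and has at least half the best NE welfare. There are three cases.

If $G_u$ is trivial, take a best NE. If $G_u=\{1,\tau_i\}$, no payoff depends on $a_i$, so we take a best NE and make its $i$th component uniform. In the remaining case both players have two actions and $\tau_1\tau_2\in G_u$. Each player is then indifferent against the uniform strategy, so the uniform profile is an NE, and it is fixed by $G_u$. At least two of the four joint actions attain $\OPT(u)$, so its welfare is at least $\OPT(u)/2$.
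\end{proof}

\end{document}
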